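# Near-Linear-Time Causal and Masked Generation for Fixed-Depth Lipschitz Transformers with Bounded Queries and Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast attention methods are usually analyzed one layer at a time. To replace a pretrained model, a method must also preserve the distribution of the whole generated sequence. Over $L$ tokens this can require logits accurate to about $L^{-1/2}$. At that accuracy, the known guarantees that hold in every head dimension cost $L^{3/2}$ or more per forward pass. We present *Sampling via Attention with Levelwise Thinning* (SALT). It applies to any softmax Transformer of fixed depth with bounded queries, keys and values and Lipschitz token-wise maps, including ReLU networks. SALT generates $L$ tokens within total variation distance $\delta$ of the unmodified model in $L\delta^{-2}\,\mathrm{polylog}(L/\delta)$ expected operations, with polynomial dependence on the width. The same bound holds for $L$ steps of unmasking or Gibbs sampling in a bidirectional masked language model, where the standard algorithm is cubic. The constants are exponential in the depth and in the bound on attention scores. Under the Strong Exponential Time Hypothesis, no truly subquadratic sampler avoids either dependence, and greedy decoding needs essentially quadratic time already for two layers.

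## 1 Introduction and related work

Choromanski et al. [7] introduced the Performer, whose FAVOR mechanism approximates softmax attention with random features. For bounded queries and keys, they proved that the number of features needed for a fixed entrywise accuracy does not depend on the length $L$. One of their aims was to run an existing Transformer, such as a masked protein model, in linear time. They found that errors grow as they pass through the rest of the network, and they restored accuracy by fine-tuning. Otsuka et al. [18] give further obstacles to using random features without training.

We ask whether that aim can be met with the weights unchanged: *can one sample from the original model's distribution over whole sequences in near-linear time?*

Fixed accuracy does not suffice, because a bias of $\varepsilon$ in each of $L$ coin flips is visible once $\varepsilon\gg L^{-1/2}$. Unbiased attention does not suffice either, because a ReLU can turn centered noise of size $\varepsilon$ into a bias of the same order.

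The bound for FAVOR asks for about $\varepsilon^{-2}$ features, which is now about $L$. Attention coresets need only about $1/\varepsilon$ keys [4, 11, 14, 16]. For head dimension $d=\log^aL$ with $a>2$, the optimal streaming space is $(1/\varepsilon)^{1-1/a+o(1)}$ [5], so coresets cannot be made much smaller in high dimension. High accuracy is cheap when the dimension is small [1, 20]. Inserting these guarantees into every forward pass gives the following costs for constant total variation error, up to logarithms and model constants.

| Method | Causal generation | $L$ masked steps |
|---|---|---|
| Exact attention | $L^2$ | $L^3$ |
| Random features [7] | $L^2$ | $L^3$ |
| Coresets [4, 11, 14] | $L^{3/2}$ | $L^{5/2}$ |
| Polynomial method, only for $d=O(\log L)$ [1] | $L^{1+o(1)}$ | $L^{2+o(1)}$ |
| SALT, any $d$ | $L$ | $L$ |

Speculative decoding [15] preserves the distribution, but still evaluates the original attention for every token. Caches for masked models [6, 17] reuse outdated keys and values. We know of no earlier near-linear guarantee for masked generation from general Lipschitz models, in any dimension.

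SALT avoids computing an accurate forward pass. A random draw needs logits of accuracy $\varepsilon$ only with probability $O(\varepsilon)$, which offsets a coreset's cost of $1/\varepsilon$. The difficulty is depth. An accurate coreset for one layer appears to need accurate states for all tokens in the layer below. In a masked model, moreover, every edit changes all those states. We therefore define the network at many precisions and compress the *differences* between consecutive precisions. Expensive differences are small, so few of them need to be read. The saving is large enough to pay for refreshing them after edits as well.

Several ingredients are known. Our thinning routine combines the self-balancing walk [2], as used in kernel thinning [9], with the Compress schedule [21]. See [11] for streaming thinning of attention. Telescoping over precisions comes from sparse grids [22] and multilevel Monte Carlo [10, 13], and has been applied to deeply nested expectations [3]. Refining a probability only until a draw is decided is the classical series method [8]. What is new is the recursive construction across layers and edits, and the resulting guarantee for generation.

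Our contributions, for Lipschitz Transformers with bounded queries, keys and values, are as follows.

- We give an online data structure with total update time $\tilde O(L+\varepsilon^{-2})$ that returns logits to any accuracy $\eta\in[\varepsilon,1]$ in time $\tilde O(1/\eta)$ (Theorem 1). Here $\tilde O$ hides factors polynomial in the width and exponential in the depth and score bound.
- We obtain causal and masked generation within total variation distance $\delta$ in expected time $\tilde O(L/\delta^2)$ (Theorem 2). The guarantee accounts for the feedback of sampled tokens into the data structure.
- Under the Strong Exponential Time Hypothesis (SETH), we show that logarithmic depth or a logarithmic score bound forces essentially quadratic time. So does replacing sampling by greedy decoding (Theorem 3).

The Appendix contains the proofs.

## 2 Generation via the SALT mechanism

### 2.1 Preliminaries: Lipschitz Transformers

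Let $L\ge2$ and let $\mathcal A$ be a finite alphabet. A Transformer with $T\ge1$ layers and $H$ heads starts from embeddings $x_i^0=E(i,w_i)\in\mathbb R^D$. Each head of layer $t$ has maps $Q,K,V$ from $\mathbb R^D$ into the unit ball of $\mathbb R^d$, and computes

$$
a_i=\frac{\sum_{j}\exp\big(\beta\,Q(x_i^{t-1})\cdot K(x_j^{t-1})\big)\,V(x_j^{t-1})}{\sum_{j}\exp\big(\beta\,Q(x_i^{t-1})\cdot K(x_j^{t-1})\big)} .
$$

The sums run over $j\le i$ in a *causal* model and over $j\le L$ in a *masked* model. The next state is $x_i^t=F(x_i^{t-1},a_{i,1},\dots,a_{i,H})$. The logits are $z_i=U(x_i^T)\in\mathbb R^{\mathcal A}$. All maps may depend on the layer, head and position, which we suppress. In the notation of [7], the score bound is $\beta=R^2/\sqrt d$.

We assume that $Q,K,V$ are $\Lambda$-Lipschitz, that $U$ is $\Lambda$-Lipschitz into $\ell_\infty$, and that

$$
\|F(x,a)-F(x',a')\|\le\Lambda\big(\|x-x'\|+\max_h\|a_h-a_h'\|\big).
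$$

We take $\beta,\Lambda\ge1$. No differentiability is needed. After rescaling, the assumptions cover residual blocks with ReLU or GELU layers, rotary embeddings, and layer normalization with a positive stabilizer.

Arithmetic operations, elementary functions and random draws have unit cost. The token-wise maps are black boxes, each costing at most $P$, where $P\ge D+Hd+|\mathcal A|$. Put

$$
\kappa=7\beta\Lambda^2,\qquad \Gamma=\Lambda\kappa^T .
$$

Given parameters $\varepsilon,\delta\in(0,1)$, the notation $\tilde O$ hides a polynomial of absolute degree in $P$, $\Gamma$, $e^\beta$ and $\log(L/(\varepsilon\delta))$.

We consider two tasks.

**Causal generation.** Starting from a nonempty prompt, draw $w_{i+1}\sim\mathrm{softmax}(z_i)$ until the length is $L$.

**Masked generation.** Starting from any sequence of length $L$, perform at most $L$ steps. A step selects a position $i$, writes the mask symbol there, draws a symbol from $\mathrm{softmax}(z_i)$, and writes it at $i$. The selection may depend on earlier symbols and on independent coins, but does not inspect logits. Its cost is not counted. This task includes unmasking in any order and a sweep of Gibbs sampling. It makes at most $2L$ edits.

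### 2.2 Towards SALT: thinning a stream without reading it all

Let $\phi$ be a Hilbert space feature map with $\langle\phi(q),\phi(k)\rangle=e^{\beta(q\cdot k-1)}$. Define the *atom*

$$
\Phi(x)=\phi(K(x))\otimes(V(x),1).
$$

An atom is stored as a key and a value. The inner product of two atoms is $e^{\beta(k\cdot k'-1)}(v\cdot v'+1)$ and takes $O(d)$ time.

For a signed weighted sum $S$ of atoms, let $S[q]\in\mathbb R^{d+1}$ be its contraction with $\phi(q)$. Let $\mathrm{att}(S,q)$ be the first $d$ coordinates of $S[q]$ divided by the last, or zero if the last is not positive. Exact attention is $\mathrm{att}(\sum_j\Phi(x_j),q)$.

The routine $\mathrm{Thin}(n,s,R)$ summarizes a stream of at most $n$ Hilbert space vectors, called *items*. Here $n$ and $s\ge2$ are powers of two, and $R$ is an intended bound on the item norms. The routine also uses a global parameter $c\ge\log_2s$. If $s\ge n$, it keeps every item with weight one. Otherwise it proceeds as follows.

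1. **Sampling.** Split the stream into consecutive groups of $G=\max(1,n/s^2)$ items. When a group begins, choose one of its indices uniformly, and read only that item. When the group ends, release the item with weight $G$.
2. **Buffering.** Keep one buffer for each weight $W\in\{G,2G,\dots,n/s\}$. When a buffer with $W<n/s$ holds $2Ws^2/n$ items, halve it and move the survivors to the buffer of weight $2W$.
3. **Halving.** Pair the buffer's items as $(y_j,y_j')$ and put $u_j=(y_j-y_j')/(2R)$. Start from $\sigma_0=0$ and let $\alpha_j=\langle\sigma_{j-1},u_j\rangle/c$. Draw $\xi_j\in\{\pm1\}$ whose mean is $-\alpha_j$ clipped to $[-1,1]$, and set $\sigma_j=\sigma_{j-1}+\xi_ju_j$. Keep $y_j$ if $\xi_j=1$, and $y_j'$ otherwise.

The summary $\widehat S_i$ after $i$ arrivals is the weighted sum of all buffered items.

**Lemma 1 (Thinning).** *The routine reads at most $s^2$ items and computes $O(cs^2)$ inner products. Its summary has at most $3s$ items. Suppose the stream is fixed in advance and $\|y_j\|\le R$ for all $j$. Then for each $i$ and each fixed $\theta$ with $\|\theta\|\le1$,*

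$$
\Pr\Big[\,\big|\big\langle\widehat S_i-\textstyle\sum_{j\le i}y_j,\ \theta\big\rangle\big|>3c^{3/2}Rn/s\,\Big]\le4s^2e^{-c/2}.
$$

### 2.3 Towards SALT: thinning differences between precisions

We define copies of the network at levels $\ell=0,\dots,\ell_*$, where $\ell_*=\lceil\log_2(2/\varepsilon)\rceil$. Set

$$
c=C\log\frac{LP\Gamma e^\beta}{\varepsilon\delta},\qquad R_m=30\beta\Lambda2^{-m},
$$

where $C$ is a large absolute constant. Let $s_0$ be the least power of two with

$$
s_0\ge1440\sqrt{d+1}\;c^{5/2}\beta\Lambda\Gamma e^{2\beta}.\tag{1}
$$

Consider first a causal model. Every level starts from $x_i^{0,\ell}=x_i^0$. For each head of layer $t$, define

$$
y_j^m=\Phi(x_j^{t-1,m})-\Phi(x_j^{t-1,m-1}),\tag{2}
$$

omitting the second term when $m=0$. The *level-$\ell$ summary* is

$$
\widehat S_i^{\,\ell}=\sum_{m=0}^{\ell}\mathrm{Thin}\big(n,\;s_02^{\ell-m},\;R_m\big)(y_1^m,\dots,y_i^m).\tag{3}
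$$

Here $n$ is the least power of two with $n\ge i$. Thinners for all $O(\log L)$ such values of $n$ run in parallel from the start, and each is retired after its $n$th position. All thinners use independent coins.

We obtain $x_i^{t,\ell}$ by applying $F$ to $x_i^{t-1,\ell}$ and the head outputs $\mathrm{att}(\widehat S_i^{\,\ell},Q(x_i^{t-1,\ell}))$. The level-$\ell$ logits are $z_i^\ell=U(x_i^{T,\ell})$.

These states are defined for all positions and levels, but are computed only on demand. When a symbol arrives, we update the layers in increasing order. If a thinner reads the new item, we compute its two states from the already updated summaries of the lower layers. No earlier token is revisited.

### 2.4 SALT: Sampling via Attention with Levelwise Thinning

To draw a symbol, SALT fixes the sampling noise and raises the precision until the outcome is clear.

> **Algorithm 1: one step of SALT at position $i$.**
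>
> 1. In the masked case, write the mask at $i$ and update the summaries.
> 2. Draw a vector $g\in\mathbb R^{\mathcal A}$ of independent standard Gumbel variables.
> 3. For $\ell=0,1,\dots$, compute $z_i^\ell$. Stop when $\ell=\ell_*$, or when the two largest entries of $z_i^\ell+g$ differ by more than $2^{3-\ell}$.
> 4. Output the symbol that maximizes $z_i^\ell+g$. Append it (causal) or write it at $i$ (masked), and update the summaries.

#### 2.4.1 Snapshots for masked SALT

Let $\tau$ count edits. A *token* is a pair $e=(i,w)$, whether or not it occurs in the current sequence. Its true state $x_\tau^t(e)$ starts from $E(e)$, and in each layer it attends to the true states of the $L$ tokens present at time $\tau$. For a token that is present, this is its usual state.

Put $\gamma=4e^{2\beta}\Gamma$. Let $\Delta_m$ be the largest power of two not exceeding $\max(1,L2^{-m}/\gamma)$. Then

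$$
\Delta_m\mid\Delta_{m-1},\qquad \gamma(\Delta_m-1)/L\le2^{-m},\qquad L/\Delta_m\le2\gamma2^m.\tag{4}
$$

A *level-$m$ window* consists of $\Delta_m$ consecutive times starting at a multiple of $\Delta_m$. At the start of each level-$\ell$ window, we store a copy of the level-$\ell$ summaries. Throughout that window, $x_\tau^{t,\ell}(e)$ is computed from these *snapshots*. Because the windows are nested, the function

$$
y^m(e)=\Phi(x_\tau^{t-1,m}(e))-\Phi(x_\tau^{t-1,m-1}(e))
$$

does not change during a level-$m$ window. As before, the second term is omitted for $m=0$.

At the start of a level-$m$ window, we restart the thinners with indices $(\ell,m)$, $\ell\ge m$. Their stream begins with the $L$ items $y^m(j,w_j)$, and they jump directly to the items they choose to read. Each later edit in the window, from $e$ to $e'$, appends the item $y^m(e')-y^m(e)$.

The sum of the stream is therefore always $\sum_jy^m(j,w_j)$ over the current sequence. Its length is at most $2L$, and we take $n$ to be the least power of two with $n\ge2L$. The level-$\ell$ summary is the sum over $m\le\ell$ as in (3). At each time, the thinners and snapshots of a layer are updated before those of the next layer.

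### 2.5 Time and space complexity analysis

The quantities $T,H,d,c,s_0$ and $\gamma$ are all $\tilde O(1)$. A level-$\ell$ summary has at most $\sum_m3s_02^{\ell-m}\le6s_02^\ell$ items, each made of at most four atoms. Evaluating one token through the whole network at level $\ell$ thus costs $\tilde O(2^\ell)$.

A thinner with indices $(\ell,m)$ reads $\tilde O(4^{\ell-m})$ items. Each read takes at most four evaluations at levels up to $m$. Including its inner products, the thinner costs

$$
\tilde O(4^{\ell-m}\cdot2^m)=\tilde O(4^\ell2^{-m}).
$$

For each layer, head and pair $(\ell,m)$, a causal model uses $O(\log L)$ thinners. By (4), a masked model uses $\tilde O(2^m)$ of them, which the factor $2^{-m}$ exactly offsets. It also makes $\tilde O(2^\ell)$ snapshots of size $\tilde O(2^\ell)$ at level $\ell$. Bookkeeping costs $\tilde O(1)$ per symbol or edit.

In both cases, the total update time is $\tilde O(L+4^{\ell_*})=\tilde O(L+\varepsilon^{-2})$. The live summaries occupy $\tilde O(1/\varepsilon)$ space. These bounds hold for every input and every outcome of the coins.

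## 3 Theoretical analysis

The first result says that all levels are accurate simultaneously.

**Theorem 1 (Logits at every precision).** *Take a Transformer as in Sec. 2.1. Fix in advance a causal input of length at most $L$, or a masked input together with at most $2L$ edits. With probability at least $1-\delta$, at all times and for all $\ell\le\ell_*$,*

$$
\|z_i^\ell-z_i\|_\infty\le2^{1-\ell}.
$$

*Here $i$ is the newest position in the causal case and any position in the masked case. Computing $z_i^\ell$ takes time $\tilde O(2^\ell)$, and all updates together take time $\tilde O(L+\varepsilon^{-2})$.*

During generation, the input depends on the coins of the data structure. Such feedback is raised as an open issue for streaming attention in [5]. For the model's own samples, we handle it by measuring failures along the true process, which is independent of those coins.

**Theorem 2 (Near-linear generation).** *Take a Transformer as in Sec. 2.1 and $\delta\in(0,1)$. Run SALT with $\varepsilon=\delta/(2\sqrt L)$ and failure parameter $\delta/2$. For both causal and masked generation, the joint law of all sampled symbols is within total variation distance $\delta$ of their law under the original Transformer. The expected total time, including the processing of the input, is*

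$$
\frac{L}{\delta^2}\cdot\mathrm{poly}\big(P,\ \Gamma,\ e^\beta,\ \log(L/\delta)\big).
$$

*The working memory is $\tilde O(\sqrt L/\delta)$, plus the current sequence in the masked case.*

In particular, the time is $L^{1+o(1)}$ whenever $P$ and $1/\delta$ are $L^{o(1)}$ and

$$
\beta+T\log(7\beta\Lambda^2)=o(\log L).
$$

Under SETH, neither term can be relaxed to $O(\log L)$. The randomness of sampling is also essential.

**Theorem 3 (Limits).** *Assume SETH for randomized algorithms. Consider causal Transformers with one head, two symbols, $\Lambda\le4$ and $P\le\mathrm{polylog}\,L$. The input is a prompt of length $L$ and an embedding table with $O(\log L)$-bit entries. For every $\eta>0$ there is $C'$ such that none of the following can be done on a word RAM in expected time $O(L^{2-\eta})$:*

- *(a) sampling the next symbol within total variation distance $1/10$, when $\beta=1$ and $T\le C'\log L$;*
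- *(b) the same task, when $T=2$ and $\beta\le C'\log L$;*
- *(c) finding the most likely next symbol with success probability $2/3$, when $\beta=1$ and $T=2$.*

Part (b) adapts the reduction of Alman and Song [1] to sampling. See also [12] on the hardness of approximating attention. The models in part (c) satisfy the assumptions of Theorem 2 with $\Gamma=O(1)$, so they are easy to sample from and hard to decode greedily.

## 4 Conclusion

A fixed-depth Lipschitz Transformer with bounded queries, keys and values can be sampled in near-linear time, without retraining and in any head dimension. This holds for causal models and for masked models whose hidden states all change at every step.

The result is asymptotic, and we report no experiments. The worst-case constants are far too large for deployed models. A fixed score bound also excludes heads that concentrate on one token of an arbitrarily long context. We do not obtain exact sampling, and we leave open whether the dependence on $1/\delta$ can be made polylogarithmic.

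## 5 Broader impact

**Protein modeling.** Repeated masking and resampling is a natural way to generate proteins from a masked model. Under our assumptions, an entire sweep over a long concatenated sequence has near-linear cost, with a guarantee on the joint distribution of its residues.

**Efficient Transformers.** Hardness of computing attention accurately need not imply hardness of generation. It may therefore be useful to design caches that can be read at several precisions, and to evaluate them by the distribution they generate.

## References

[1] J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.

[2] R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

[3] C. Beck, A. Jentzen, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989, 2020.

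[4] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. *ICML*, 2025.

[5] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

[6] M. Cheong, D. Son, W. Lim, and S. Yoo. EntropyCache: Decoded token entropy guided KV caching for diffusion language models. arXiv:2603.18489, 2026.

[7] K. Choromanski, V. Likhosherstov, D. Dohan, X. Song, et al. Masked language modeling for proteins via linearly scalable long-context Transformers. arXiv:2006.03555, 2020.

[8] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[9] R. Dwivedi and L. Mackey. Kernel thinning. *JMLR*, 2024.

[10] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[11] A. Gong, A. M. Carrell, R. Dwivedi, and L. Mackey. Express language modeling. arXiv:2606.10944, 2026.

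[12] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.

[13] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

[14] E. Kochetkova, K. Sheth, I. Han, A. Zandieh, and M. Kapralov. Streaming attention approximation via discrepancy theory. *NeurIPS*, 2025.

[15] Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from Transformers via speculative decoding. *ICML*, 2023.

[16] E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

[17] D. Oba, D. Bollegala, M. Kaneko, and N. Okazaki. Stopping computation for converged tokens in masked diffusion-LM decoding. arXiv:2602.06412, 2026.

[18] H. Otsuka, D. Chijiwa, D. Fujiki, S. Takeuchi, and M. Motomura. Can we linearize Transformers without training? An analysis of random feature approximation for attention maps. arXiv:2612.18631, 2026.

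[19] A. Rubinstein. Hardness of approximate nearest neighbor search. *STOC*, 2018.

[20] T. Schröder and L. Mackey. WildCat: Near-linear attention in theory and practice. arXiv:2602.10056, 2026.

[21] A. Shetty, R. Dwivedi, and L. Mackey. Distribution compression in near-linear time. *ICLR*, 2022.

[22] S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, 1963.

[23] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.

# Appendix

## A Theoretical results

### A.1 Proof of Lemma 1

The case $s\ge n$ is immediate, so assume $s<n$.

**Size and cost.** There are at most $n/G\le s^2$ groups. The buffer capacities are distinct powers of two between $2$ and $s$. The top buffer holds at most $s$ items, because the total weight is at most $n$. Hence the summary has at most $3s$ items.

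The buffer of weight $W$ is halved at most $n^2/(2W^2s^2)$ times. Each halving uses $O((Ws^2/n)^2)$ inner products. At most $\log_2s\le c$ weights are halved, so the total is $O(cs^2)$.

**One halving.** We use the argument of [2, 9]. Condition on the contents of the buffer, so the $u_j$ are fixed and $\|u_j\|\le1$. Couple the walk to an *ideal* walk that follows the same rule, except that it sets $\xi_j=-\alpha_j$ when $|\alpha_j|>1$. The ideal walk satisfies

$$
\sigma_j=\sigma_{j-1}-\frac{\langle\sigma_{j-1},u_j\rangle}{c}u_j+(\xi_j+\alpha_j)u_j .
$$

Given the past, $\xi_j+\alpha_j$ is centered and lies in an interval of length two. For any vector $\theta$, put $\theta'=\theta-\langle u_j,\theta\rangle u_j/c$. Hoeffding's lemma gives

$$
\mathbb E e^{\langle\sigma_j,\theta\rangle}\le e^{\langle u_j,\theta\rangle^2/2}\;\mathbb Ee^{\langle\sigma_{j-1},\theta'\rangle}.
$$

Since $c\ge1$, we have $c\|\theta'\|^2+\langle u_j,\theta\rangle^2\le c\|\theta\|^2$. By induction,

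$$
\mathbb Ee^{\langle\sigma_j,\theta\rangle}\le e^{c\|\theta\|^2/2}\quad\text{for all }\theta.\tag{5}
$$

In particular, $\Pr[|\alpha_j|>1]\le2e^{-c/2}$. Each step discards one item, so there are at most $s^2$ steps over all halvings. Every actual walk therefore agrees with its ideal walk, except with total probability at most $2s^2e^{-c/2}$.

**Total error.** Fix $\theta$ with $\|\theta\|\le1$. A halving at weight $W$ changes the summary by $2RW\sigma$, where $\sigma$ is the endpoint of its walk. By (5), the ideal change in direction $\theta$ is conditionally sub-Gaussian with variance proxy $4cR^2W^2$. All halvings at one weight contribute at most $2cR^2n^2/s^2$ to the proxy.

If $G>1$, sampling a completed group contributes a centered error with proxy $G^2R^2$. These proxies sum to at most $nGR^2=R^2n^2/s^2$. If $G=1$, there is no sampling error.

The schedule of these operations is deterministic, so the proxies add. Their sum is at most $3c^2R^2n^2/s^2$. The sum of the errors thus exceeds $\sqrt3\,c^{3/2}Rn/s$ in absolute value with probability at most $2e^{-c/2}$. The unfinished group adds at most $(G-1)R\le Rn/s^2$. Adding the errors and the failure probabilities proves the lemma. ∎

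### A.2 Stability of the network

**Lemma 2.** *The following hold for every Transformer as in Sec. 2.1.*

1. *$\|\Phi(x)\|\le\sqrt2$, and $\Phi$ is $3\beta\Lambda$-Lipschitz.*
2. *Let $S$ be a sum of $N$ atoms, $\|q\|\le1$ and $0\le u\le1$. If $\|\widehat S[q]-S[q]\|\le uNe^{-2\beta}/4$, then $\|\mathrm{att}(\widehat S,q)-\mathrm{att}(S,q)\|\le u$.*
3. *Let $u\ge0$. Suppose every input state of layer $t$ moves by at most $\kappa^{t-1}u$, and every head output is then perturbed by at most $u$. Then the output state moves by at most $\kappa^tu$.*
4. *In a masked model, one edit changes each true state $x^t_\tau(e)$ by at most $\gamma/L$. It changes $U(x^T_\tau(e))$ by at most $\gamma/L$ in $\ell_\infty$.*

*Proof.* (1) On the unit ball, $\|\phi(k)\|\le1$. The derivative of $\phi$ at $k$ in a unit direction $h$ has squared norm

$$
\big(\beta+\beta^2(h\cdot k)^2\big)e^{\beta(\|k\|^2-1)}\le2\beta^2 .
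$$

Since $\|(V(x),1)\|\le\sqrt2$, the Lipschitz constant of $\Phi$ is at most $2\beta\Lambda+\Lambda$.

(2) Write $S[q]=(Za,Z)$, where $\|a\|\le1$ and $Z\ge Ne^{-2\beta}$. Let $(p,p')$ be the perturbation. The output changes by $(p-ap')/(Z+p')$, whose norm is at most $(uZ/2)/(3Z/4)\le u$.

(3) If the states move by $r$, each score moves by at most $2\beta\Lambda r$. The derivative of softmax at the distribution $\pi$ in direction $h$ has entries $\pi_j(h_j-\mathbb E_\pi h)$. So softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Values move by at most $\Lambda r$, and hence exact attention moves by at most $5\beta\Lambda r$. For $r=\kappa^{t-1}u$, the output state moves by at most $\Lambda(r+5\beta\Lambda r+u)\le\kappa r$.

(4) Every normalized attention weight is at most $e^{2\beta}/L$. Removing one key and value therefore moves the output by at most $2e^{2\beta}/L$. Replacing them moves it by at most $u=4e^{2\beta}/L$.

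The embeddings $E(e)$ do not depend on the sequence. Apply part (3) inductively to all tokens $e$, treating the replacement as the extra perturbation. States at layer $t$ move by at most $\kappa^tu$, and logits by at most $\Gamma u=\gamma/L$. ∎

### A.3 Proof of Theorem 1

The time bounds were proved in Sec. 2.5. Let $\mathcal E_t$ be the event that, for every $\ell\le\ell_*$,

$$
\|x^{t,\ell}-x^t\|\le\kappa^t2^{-\ell}/\Gamma.\tag{6}
$$

In the causal case, we require (6) at every position. In the masked case, we require it for every token and every time divisible by $\Delta_\ell$. This includes states that the algorithm never computes. The event $\mathcal E_0$ always holds.

Condition on the coins of layers below $t$, and suppose $\mathcal E_{t-1}$ holds. All items and queries of layer $t$ are now fixed, and the coins of layer $t$ are independent of them.

**The items are small.** Let $m\ge1$. In the causal case, (6) shows that the two states in (2) are within $3\cdot2^{-m}$ of each other.

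In the masked case, the two states approximate true states at times at most $\Delta_{m-1}-1$ apart. By Lemma 2(4) and (4), those true states differ by at most $2\cdot2^{-m}$. The approximate states therefore differ by at most $5\cdot2^{-m}$.

Lemma 2(1) gives $\|y^m\|\le15\beta\Lambda2^{-m}$ in both cases. This bound also holds for $m=0$. An edit item is a difference of two such vectors, so every item has norm at most $R_m$.

**The summaries are accurate.** Fix a head, a level $\ell$, and one of the states covered by (6). Let $q$ be its level-$\ell$ query and $N$ the number of attended positions. Then $n\le4N$. The exact stream sums telescope over $m\le\ell$ to

$$
S^\ell=\sum_j\Phi(x_j^{t-1,\ell}),
$$

where $j$ ranges over the attended tokens.

Apply Lemma 1 to each thinner in (3), with $\theta$ equal to $\phi(q)$ tensored with each standard basis vector of $\mathbb R^{d+1}$. Outside the failure events, each coordinate of each thinner has error at most

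$$
\frac{3c^{3/2}R_m\cdot4N}{s_02^{\ell-m}}=\frac{360\,c^{3/2}\beta\Lambda N2^{-\ell}}{s_0}.
$$

There are at most $c$ terms in (3). By (1),

$$
\|\widehat S^{\,\ell}[q]-S^\ell[q]\|\le\frac{2^{-\ell}}{\Gamma}\cdot\frac{Ne^{-2\beta}}4 .
$$

Parts (2) and (3) of Lemma 2, with $u=2^{-\ell}/\Gamma$, now give $\mathcal E_t$.

**Failure probability.** Take a union bound over layers, heads, pairs of levels, coordinates, tokens and times. Some $\mathcal E_t$ fails with probability at most

$$
TH(\ell_*+1)^2(d+1)\cdot L|\mathcal A|(2L+1)\cdot4s_0^24^{\ell_*}e^{-c/2}.
$$

The factor before the exponential is bounded by a fixed polynomial in $c$ and $LP\Gamma e^\beta/(\varepsilon\delta)$. A sufficiently large absolute $C$ makes the expression at most $\delta$. It also ensures $\ell_*+1\le c$ and $\log_2(s_02^{\ell_*})\le c$, which we used above.

On $\mathcal E_T$, the logit error is at most $\Lambda\kappa^T2^{-\ell}/\Gamma=2^{-\ell}$. In the masked case, the snapshot is at most $\Delta_\ell-1$ edits old. By Lemma 2(4) and (4), this adds at most $2^{-\ell}$. ∎

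### A.4 Proof of Theorem 2

Fix any coins used to select positions, and let $\omega$ denote all coins of the thinners. Computing logits does not modify the data structure. Thus, given $\omega$, each $z^\ell$ is a function of the history of sampled symbols.

**Running time.** Condition on $\omega$ and the history, and put $\pi=\mathrm{softmax}(z^\ell)$. By the Gumbel-max identity, symbol $w$ leads $z^\ell+g$ by more than $\mu$ with probability

$$
\frac{e^{-\mu}\pi_w}{e^{-\mu}\pi_w+1-\pi_w}\ge e^{-\mu}\pi_w .
$$

Summing over $w$ shows that the leading margin is at most $\mu$ with probability at most $1-e^{-\mu}\le\mu$. Level $\ell+1$ is therefore evaluated with probability at most $2^{3-\ell}$, and it costs $\tilde O(2^\ell)$. Each draw has expected cost $\tilde O(1)$. Adding the bounds of Sec. 2.5 gives the stated time and memory.

**One step.** Call a history *good for $\omega$* if the logits for its next draw satisfy $\|z^\ell-z\|_\infty\le2^{1-\ell}$ for every $\ell\le\ell_*$. On a good history, $\|z^\ell-z^{\ell_*}\|_\infty\le2^{2-\ell}$. A margin above $2^{3-\ell}$ then identifies the maximizer of $z^{\ell_*}+g$. Hence SALT draws exactly from $\mathrm{softmax}(z^{\ell_*})$.

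Let $p=\mathrm{softmax}(z)$ and $h=z^{\ell_*}-z$, so $\|h\|_\infty\le\varepsilon$. By Hoeffding's lemma,

$$
\mathrm{KL}\big(p\,\|\,\mathrm{softmax}(z^{\ell_*})\big)=\log\mathbb E_pe^h-\mathbb E_ph\le\varepsilon^2/2.\tag{7}
$$

**The whole sequence.** Let $\mathbb P$ be the true law and $\widehat{\mathbb P}_\omega$ the law of SALT given $\omega$. Define an auxiliary law $\mathbb Q_\omega$ that follows SALT on good histories and the true model on all other histories. The chain rule, (7) and Pinsker's inequality give

$$
\mathrm{TV}(\mathbb P,\mathbb Q_\omega)\le\varepsilon\sqrt L/2 .
$$

Let $\mathcal B_\omega$ be the set of sequences that pass through a history that is not good. We can couple $\mathbb Q_\omega$ and $\widehat{\mathbb P}_\omega$ until the first such history. Therefore

$$
\mathrm{TV}(\mathbb Q_\omega,\widehat{\mathbb P}_\omega)\le\mathbb Q_\omega(\mathcal B_\omega)\le\mathbb P(\mathcal B_\omega)+\varepsilon\sqrt L/2 .
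$$

The law $\mathbb P$ does not depend on $\omega$, and a fixed sequence of samples determines the input and all edits. Theorem 1 and Fubini's theorem give $\mathbb E_\omega\mathbb P(\mathcal B_\omega)\le\delta/2$. By convexity,

$$
\mathrm{TV}(\mathbb P,\mathbb E_\omega\widehat{\mathbb P}_\omega)\le\varepsilon\sqrt L+\delta/2=\delta.\qquad∎
$$

### A.5 Proof of Theorem 3

We use two published consequences of SETH. For every $\eta>0$, there are $C_0$ and $\nu\in(0,1)$ with the following property. For sets $A,B\subseteq\{0,1\}^{D_0}$ of size $n$, with $D_0=\lceil C_0\log n\rceil$, neither problem below can be solved in time $O(n^{2-\eta/2})$:

- deciding whether some $a\in A$ and $b\in B$ are orthogonal [23];
- approximating the minimum Hamming distance between $A$ and $B$ within a factor $1+\nu$ [19].

We may assume $\eta<1/2$.

**Common construction.** The prompt lists positions representing $B$, followed by one position for each $a\in A$. An embedding stores a query, a key, a scalar value and a flag. The maps $Q,K,V$ read coordinates and project onto the unit ball.

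The $B$-positions have query zero and flag one. The $A$-positions have key, value and flag zero. The first layer outputs $y_i=\mathrm{ReLU}(\text{attention output}-\text{flag})$, which vanishes at all $B$-positions.

By Lemma 2(3), the logits are $\Gamma$-Lipschitz in the embeddings. In every construction below, $\Gamma=L^{O(1)}$ and the relevant gap is at least $L^{-O(1)}$. Rounding the embeddings to $O(\log L)$ bits therefore changes the gaps negligibly.

**Parts (a) and (c).** Let $b_0=\lceil\log_2D_0\rceil$. Pad with zeros and split the coordinates into $J=\lceil D_0/b_0\rceil$ blocks of length $b_0$. Put $d=J2^{b_0}=O(D_0^2)$.

Let $f(a)\in\{0,1\}^d$ mark the pattern of $a$ in each block. Let $f'(b)\in\{0,1\}^d$ mark, in each block, all patterns disjoint from that of $b$. Then $N(a,b)=f(a)\cdot f'(b)$ counts the disjoint blocks. It equals $J$ exactly when $a$ and $b$ are orthogonal.

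Set $\lambda=1/(Jd)$ and

$$
p(X)=\prod_{j=0}^{J-1}(X-e^{\lambda j})=\sum_{r=0}^Jp_rX^r .
$$

Then $|p_r|\le4^J$ and $p(e^{\lambda J})\ge\lambda^J$.

Give $a$ the query $f(a)/\sqrt d$. Represent $b$ by $J+1$ positions, indexed by $r=0,\dots,J$, with keys $rf'(b)/(J\sqrt d)$ and values $p_r/4^J$. All these have norm at most one, and $L=n(J+2)$. With $\beta=1$, the attention numerator at $a$ is

$$
4^{-J}\sum_{b\in B}p\big(e^{\lambda N(a,b)}\big).
$$

It is zero if $a$ has no orthogonal partner, and at least $(\lambda/4)^J$ otherwise. The denominator is at most $eL$.

The second layer averages the $y_i$ uniformly. Its output $y$ at the last position is zero if there is no orthogonal pair. Otherwise,

$$
y\ge\zeta:=\frac{(\lambda/4)^J}{eL^2}=L^{-O(1)},
$$

since $J\log(4Jd)=O(D_0)$.

With logits $(\zeta/2,y)$, the most likely symbol decides the instance. This proves (c).

For (a), add $\lceil\log_2(1/\zeta)\rceil=O(\log L)$ layers that each double $y$, and use logits $(0,4y)$. The second symbol then has probability $1/2$ or at least $0.98$. A constant number of runs of a sampler with error $1/10$ distinguishes the two cases.

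**Part (b).** Choose $c_0\in(0,1)$ so small that a Hamming ball of radius $c_0D_0$ has at most $\sqrt n$ points. By enumeration, in time $n^{3/2}\,\mathrm{polylog}\,n$ we find the minimum distance if it is at most $c_0D_0$.

It remains to distinguish, for each integer $\rho\in(c_0D_0,D_0]$, minimum distance at most $\rho$ from minimum distance above $(1+\nu)\rho$. The least accepted $\rho$ then gives the required approximation.

Encode the vectors as $\bar a,\bar b\in\{\pm D_0^{-1/2}\}^{D_0}$. Put $\mu=\nu c_0$ and $\vartheta=1-2\rho/D_0-\mu$. Give $a$ the query $(\bar a,1)/3$. Give $b$ one position, with key $(\bar b,-\vartheta)/3$ and value one. The query and key have norm at most one, and their inner product is

$$
\frac19\Big(\frac{2(\rho-\mathrm{dist}(a,b))}{D_0}+\mu\Big).
$$

Take $\beta=\lceil27\mu^{-1}\ln n\rceil$. A pair at distance at most $\rho$ has weight at least $n^3$. A pair at distance above $(1+\nu)\rho$ has weight at most $n^{-3}$. The attended $A$-positions have total weight between $1$ and $n$. Thus some $y_i\ge1-n^{-2}$ in the near case, and every $y_i\le n^{-2}$ in the far case.

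The second layer uses query one, with key and value $y_i$. In the far case, its output $y$ at the last position is at most $n^{-2}$. In the near case, positions with $y_i\le3/4$ have total normalized weight at most $2ne^{-\beta(1/4-n^{-2})}=o(1)$. So $y\ge1/2$ for large $n$.

With logits $(0,4y)$, the second symbol has probability at most $0.51$ or at least $0.88$. Hence $O(\log n)$ runs of the sampler for each $\rho$ decide all thresholds with high probability.

In all three parts, $L=O(n\log n)$. Expected time $O(L^{2-\eta})$ would therefore contradict the corresponding lower bound, after truncating the running time by Markov's inequality. ∎
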